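# Nearly Tight Lower Bounds for Subset Selection with Routing Constraints in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider maximizing a monotone submodular function over $n$ locations, subject to a budget on the length of a walk that visits the selected locations. Greedy and evolutionary algorithms for general cost constraints achieve a constant approximation ratio here only against the optimum for a reduced budget. We prove that such a loss is unavoidable even for points in the Euclidean plane. Every algorithm that evaluates the objective at most $T\ge n$ times has ratio $O(\log\log T/\log n)$, and reducing the budget of the benchmark by a factor $\tau$ raises this bound only by a factor $1/\tau$. The bound is unconditional. For the full budget, it is tight up to a constant factor when $\log^3 n\le\log T\le n$. We also treat explicit objectives, assuming that NP has no randomized quasi-polynomial time algorithms. For every $\epsilon>0$, no quasi-polynomial time algorithm achieves ratio $1/\log^{1-\epsilon}n$ for maximum coverage, influence maximization or sensor placement under a planar routing constraint. Under the same assumption, no such algorithm approximates group TSP or group Steiner tree in the Euclidean plane within a factor $\log^{2-\epsilon}n$.

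## Introduction

Subset selection under a cost constraint asks for

$$\arg\max_{X\subseteq V}f(X)\quad\text{s.t.}\quad c(X)\le B, \tag{1}$$

where $V$ has $n$ items and both $f$ and $c$ are monotone. When $f$ is submodular and $c$ is linear, the optimal polynomial-time approximation ratio is $1-1/e$ (Feige 1998; Sviridenko 2004).

A leading reason to go beyond linear costs is the routing constraint, in which $c(X)$ includes the length of a shortest walk through $X$. It arises when a mobile sensor collects measurements (Singh et al. 2009). Zhang and Vorobeychik (2016) analyzed the generalized greedy algorithm for such costs. Qian *et al.* (2017) and Bian *et al.* (2020) then proposed the anytime evolutionary algorithms POMC and EAMC, the latter with a polynomial expected running time. All three achieve a constant ratio for submodular $f$, but against the optimum for a smaller budget. This leaves two questions. Must the budget be reduced? And how much can an anytime algorithm gain from additional time?

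In general metrics, the problem is known as submodular orienteering. Chekuri and Pál (2005) gave a logarithmic approximation in quasi-polynomial time (see also Ghuge and Nagarajan 2020). Polynomial-time algorithms are an active subject (Rohwedder and Zenklusen 2026; Rohwedder 2026), and a recent preprint reports a ratio of $\Omega(1/\log n)$ even in directed graphs (arXiv:2612.31745). Nearly matching conditional lower bounds come from the hardness of group Steiner tree (Halperin and Krauthgamer 2003; Grandoni, Laekhanukit, and Li 2019; Chekuri et al. 2026).

These lower bounds do not cover physical distances, as used in the sensor placement experiments of Bian *et al.* (2020). They are built on trees of large degree, and embedding a star with $D$ leaves in the plane requires distortion $\Omega(\sqrt D)$. Geometry often helps: in the plane, both TSP and orienteering with a counting objective have approximation schemes (Arora 1998; Chen and Har-Peled 2008). For Euclidean group TSP, the covering version of the problem, Safra and Schwartz (2006) ruled out every constant factor. We know of no super-logarithmic lower bound for group TSP, and of no super-constant one for Eq. (1) with routing costs, in any fixed dimension.

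In this paper, we show that the plane is almost as hard as a general metric.

- With $T\ge n$ evaluations of a monotone submodular $f$, a ratio $\rho$ against the optimum for budget $\tau B$ requires $\rho\tau=O(\log\log T/\log n)$ (Theorem 2). For $\tau=1$ and $\log^3n\le\log T\le n$, this is tight up to a constant factor (Corollary 1).
- Unless NP has randomized quasi-polynomial time algorithms, $\rho\tau\ge1/\log^{1-\epsilon}n$ cannot be achieved in quasi-polynomial time for explicit coverage, influence or entropy objectives (Theorem 3).
- Under the same assumption, Euclidean group TSP and group Steiner tree cannot be approximated within $\log^{2-\epsilon}n$ in quasi-polynomial time (Theorem 4). The exponent 2 is optimal for such algorithms (Grandoni, Laekhanukit, and Li 2019).

Several ingredients come from earlier work. Composing a covering test recursively on a tree is due to Halperin and Krauthgamer (2003), building on Halperin *et al.* (2007). The test itself follows Lund and Yannakakis (1994) and Feige (1998). Hiding a solution by smoothing follows Mirrokni, Schapira, and Vondrák (2008) and Vondrák (2013). Our Lemma 2 resembles the resistance bounds for percolation on trees (Lyons 1992).

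We add two ideas. The first is a planar layout that distorts individual distances badly, but preserves the cost of the planted solution and undercharges no solution by more than a constant factor. The second concerns the choice of labels in the hardness reduction. The layout cannot charge for labels, so we let the objective penalize a solution that uses many of them.

## Preliminaries

Logarithms have base 2. A function $f:2^V\to\mathbb R^+$ is monotone if $f(X)\le f(Y)$ for $X\subseteq Y$. Write $f(Y\mid X)=f(X\cup Y)-f(X)$. Then $f$ is submodular if $f(\{v\}\mid X)\ge f(\{v\}\mid Y)$ whenever $X\subseteq Y$ and $v\notin Y$. All objectives below are monotone and submodular, with $f(\emptyset)=0$.

**Definition 1** (Routing Cost)**.** *Given a metric $d$ on $V$ and visiting costs $c_v\ge0$, the cost $c(X)$ is the length of a shortest walk visiting all of $X$, plus $\sum_{v\in X}c_v$. An instance is planar if $V\subset\mathbb R^2$, $d$ is the Euclidean distance, and all visiting costs are zero.*

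**Definition 2** (Guarantee)**.** *Let $\rho,\tau\in(0,1]$. An algorithm has a $(\rho,\tau)$-guarantee if it always outputs a set $X$ with $c(X)\le B$, and*

$$\mathbb E[f(X)]\ge\rho\cdot\max\{f(Y)\mid c(Y)\le\tau B\}.$$

The case $\tau=1$ is the usual approximation ratio. In statements about running time, $\rho$ and $\tau$ are efficiently computable functions of $n$.

We use three explicit objectives. In *maximum coverage*, each location covers a listed set of elements, and $f(X)$ counts the covered elements. In *influence maximization*, $f(X)$ is the expected number of nodes activated from $X$ in the independent cascade model. In *sensor placement*, $f(X)$ is the joint entropy of the observations at $X$.

**Definition 3** (Euclidean Group TSP and Group Steiner Tree)**.** *Given $n$ points in the plane and polynomially many subsets of them, called groups, find a shortest closed tour, or a shortest connected network, that contains a point of every group.*

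We write BPQP for the class of problems solvable with bounded error in randomized quasi-polynomial time.

## Previous Algorithms

### Greedy and Evolutionary Algorithms

For submodular $f$, the generalized greedy algorithm, POMC and EAMC achieve $\rho=(1/2)(1-1/e)$ with

$$\tau=\frac{\alpha_{\hat c}\,\bigl(1+\alpha_c^2(K_c-1)(1-\kappa_c)\bigr)}{\psi(n)K_c}.$$

Here $\hat c$ is a $\psi(n)$-approximation of $c$, the quantities $\alpha_c$ and $\alpha_{\hat c}$ are submodularity ratios, $\kappa_c$ is the curvature of $c$, and $K_c$ is the largest size of a feasible set (Bian et al. 2020). This $\tau$ depends on the instance and may be tiny. Theorem 2 will show that no polynomial-time algorithm can keep both $\rho$ and $\tau$ constant on all planar instances.

### The Recursive Greedy Algorithm

The upper bound matching Theorem 2 comes from the algorithm of Chekuri and Pál (2005), run with a growing branching parameter $r$. We include the analysis for completeness.

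Assume $B>0$, and discard locations with $c_v>B$. Give a step from $u$ to $v\neq u$ the weight $w(u,v)=\lceil n(d(u,v)+c_v)/B\rceil$, and let $w(u,u)=0$. Inside $f$, a walk stands for its set of locations.

**Algorithm 1** Recursive Greedy $\mathrm{RG}(u,v,b,X,h)$

**Input**: endpoints $u,v$, an integer budget $b$, a set $X$, and a depth $h$
**Parameter**: an integer $r\ge2$
**Output**: a walk from $u$ to $v$ of weight at most $b$, or failure
**Process**:

1. If $h=0$, return the walk $(u,v)$ if $w(u,v)\le b$, and fail otherwise.
2. For all locations $u=u_0,u_1,\dots,u_r=v$ and nonnegative integers $b_1+\dots+b_r=b$:
   - for $i=1,\dots,r$, let $P_i=\mathrm{RG}(u_{i-1},u_i,b_i,X\cup P_1\cup\dots\cup P_{i-1},h-1)$;
   - if no call fails, record the concatenation $P$ of $P_1,\dots,P_r$.
3. Return the recorded walk with the largest $f(X\cup P)$, and fail if there is none.

**Theorem 1** (after Chekuri and Pál 2005)**.** *For every routing cost and all sufficiently large $n$, there is an anytime algorithm with the following property. For each $T$ with $\log^3n\le\log T\le n$, its approximation ratio after $T$ evaluations is at least $\log\log T/(30\log n)$.*

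*Proof.* Suppose that a walk $P^*$ from $u$ to $v$ has $r^h$ steps and weight at most $b$. We claim that RG returns a walk $P$ with $f(P^*\mid X)\le(h+1)f(P\mid X)$. This is clear for $h=0$.

For $h\ge1$, split $P^*$ into walks $P_1^*,\dots,P_r^*$ of $r^{h-1}$ steps. Let $P'$ be the walk recorded for their endpoints and for budgets at least their weights. By monotonicity, submodularity and induction,

$$f(P^*\mid X)\le f(P'\mid X)+\sum_{i}f(P_i^*\mid X\cup P_1\cup\dots\cup P_{i-1})\le(1+h)f(P'\mid X).$$

The returned walk is at least as good as $P'$, proving the claim.

A walk through an optimal set has weight at most $2n$. With zero-weight steps added, it has $r^h$ steps, where $h=\lceil\log n/\log r\rceil$. Run RG with $b=2n$ and $X=\emptyset$ for all endpoints. The best walk found has value at least $\mathrm{OPT}/(h+1)$ and cost at most $3B$.

Cut this walk greedily into maximal consecutive pieces of cost at most $B$. There are at most five pieces. Otherwise the first, third and fifth, each extended by one step, would be disjoint stretches of cost more than $B$ each. The best piece therefore has value at least $\mathrm{OPT}/(5(h+1))$.

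This takes $n^{O(rh)}$ evaluations. Run it for $r=2,3,\dots$ and keep the best set. The round $r=\lceil(\log T)^{1/4}\rceil$ ends after $2^{O(r\log^2n)}\le T$ evaluations in total. In that round, $h+1\le6\log n/\log\log T$. □

## The Planar Construction

All our instances place the leaves of a tree in the plane. Let $k$ be a positive multiple of 8. Consider a rooted ordered tree in which all leaves have depth $H$ and every internal node has at most $k^2/64$ children.

List the points of $\{0,\dots,k/8-1\}^2$ as $\xi_1,\xi_2,\dots$, row by row in alternating directions, so that consecutive points are at distance 1. Put the root at the origin. If a node of depth $j-1$ is at position $x$, put its $i$-th child at $x+k^{-j}\xi_i$. The leaves are the locations.

For a set $X$ of leaves, let $N_j$ be the number of nodes of depth $j$ that have a descendant in $X$, where a leaf is its own descendant. Let $M_j=k^{-j}N_j$. Call $X$ *regular* if every internal node with a descendant in $X$ has exactly $k$ children with a descendant in $X$, and these lie among $2k$ consecutive children.

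**Lemma 1.** *(a) Every set $X$ of leaves satisfies $\sum_{j=0}^HM_j\le2c(X)+2$. (b) Every regular set lies on a closed walk of length at most $3H$.*

*Proof.* (a) Assume $X\neq\emptyset$. In each coordinate, the offset of a leaf from its ancestor of depth $j$ lies between 0 and $(k/8-1)\sum_{i>j}k^{-i}\le k^{-j}/8$. Hence two leaves whose paths from the root first differ at depth $j$ are at distance at least $(7/8)k^{-j}$.

Follow a shortest walk through $X$. For each step between consecutive leaves, charge $k^{-i}$ for every depth $i$ at which the ancestor changes. If the first such depth is $j$, the charge is at most $(8/7)k^{-j}$, which is less than twice the length of the step. The ancestor of depth $i$ changes at least $N_i-1$ times. Thus $\sum_ik^{-i}(N_i-1)\le2c(X)$, and $\sum_{i\ge0}k^{-i}\le2$ completes the proof.

(b) Consider an ancestor of $X$ at depth $j<H$. Walk from it to its first selected child, follow the order of the children to the last selected one, and return. The three parts have lengths at most $k^{-j}/2$, $2k^{-j}$ and $k^{-j}/2$. There are at most $k^j$ such nodes at depth $j$, so splicing these closed walks gives total length at most $3H$. □

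Our objectives pass values from the leaves to the root. The planted solution will lose almost nothing on the way. In the hard case, a solution loses a second-order term at every level, and Lemma 2 adds up these losses. Let

$$\varphi(s)=\frac{s}{1+s/4}.$$

**Lemma 2.** *Let $X$ be a set of leaves, $0\le j_0<j_1\le H$, and $\lambda\ge1$. Let $y_u\ge0$ be numbers on the nodes, with $y_u=0$ if $u$ has no descendant in $X$. Suppose that every node $u$ of depth $j_0,\dots,j_1-1$ satisfies*

$$y_u\le\lambda\,\varphi\Bigl(\frac1k\sum_{v\text{ child of }u}y_v\Bigr). \tag{2}$$

*Write $Y_j=k^{-j}\sum_{u\text{ of depth }j}y_u$. Then*

$$Y_{j_0}\le\frac{8\lambda^{j_1-j_0}\,(c(X)+1)}{(j_1-j_0)^2}.$$

*Proof.* Assume $Y_{j_0}>0$. Then $Y_j$ and $M_j$ are positive for $j_0\le j\le j_1$. Sum Eq. (2) over the $N_j$ ancestors of $X$ at depth $j$. Since $\varphi$ is concave, $Y_j\le\lambda M_j\varphi(Y_{j+1}/M_j)$, that is,

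$$\frac1{Y_j}\ge\frac1\lambda\Bigl(\frac1{Y_{j+1}}+\frac1{4M_j}\Bigr).$$

Iterating and applying the Cauchy–Schwarz inequality, we obtain

$$\frac{\lambda^{j_1-j_0}}{Y_{j_0}}\ge\sum_{j=j_0}^{j_1-1}\frac1{4M_j}\ge\frac{(j_1-j_0)^2}{4\sum_jM_j}.$$

Now apply Lemma 1(a). □

## Theoretical Analysis

### Objectives Given by a Value Oracle

In Theorem 2, the algorithm knows the locations, has unlimited computing power, and may evaluate infeasible sets. The proof uses the following function on $[0,1]^2$, where $0<\eta\le1$:

$$\Phi(p,q)=p+q-\frac{(p+q)^2}4+\frac{\max\{|p-q|-\eta,\,0\}^2}{4}.$$

It depends only on $p+q$ near the diagonal, and it is almost linear on the axes.

**Lemma 3.** *The function $\Phi$ takes values in $[0,1]$, and $\Phi(p,0)\ge(1-\eta/2)p$. If $f_1,f_2$ are monotone submodular functions on disjoint ground sets with values in $[0,1]$, then $\Phi(f_1,f_2)$ is monotone submodular.*

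*Proof.* The function is symmetric and continuously differentiable, with

$$\partial_p\Phi(p,q)=1-\operatorname{median}\Bigl\{q-\frac\eta2,\ \frac{p+q}2,\ q+\frac\eta2\Bigr\}.$$

The median lies between $q$ and $(p+q)/2$, and it is nondecreasing in both variables. Hence both partial derivatives are nonnegative and nonincreasing in both variables. The first two claims follow from $\Phi(0,0)=0$, $\Phi(1,1)=1$ and $\partial_p\Phi(p,0)\ge1-\eta/2$.

For an item $v\notin X$ in the ground set of $f_1$, the marginal gain of the composition is

$$\int_0^{f_1(\{v\}\mid X)}\partial_p\Phi\bigl(f_1(X)+t,\,f_2(X)\bigr)\,dt.$$

The integrand is nonnegative. Neither the integrand nor the upper limit increases when $X$ grows. The other ground set is symmetric. □

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $T\ge n\ge4$. If a randomized algorithm makes at most $T$ evaluations and has a $(\rho,\tau)$-guarantee on all planar instances with $n$ locations and a monotone submodular objective, then*

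$$\rho\tau\le C\,\frac{\log\log T}{\log n}.$$

*Proof.* Let $L=\lceil\log T\rceil$, $k=16L^3$ and $H=\lfloor\log n/\log(2k)\rfloor$. Note that $H\le L$ and $\log(2k)=O(\log\log T)$. The claim is trivial if $H=0$, so it suffices to prove $\rho\tau\le66/H$ for $H\ge1$.

Use the complete tree of height $H$ with $2k$ children per node. This is allowed because $k\ge128$. Add locations that the objective ignores, so that there are $n$ in total; they cannot lower the cost of a set. Let $\eta=1/H$ and $B=3H/\tau$.

At every internal node, divide the children into $k$ fixed pairs. Independently for each pair, color a uniformly random member red and the other blue. For a leaf $v$, let $f_v(X)$ be 1 if $v\in X$ and 0 otherwise. For an internal node $u$, let

$$f_u=\Phi\Bigl(\frac1k\sum_{v\text{ red child of }u}f_v,\ \ \frac1k\sum_{v\text{ blue child of }u}f_v\Bigr).$$

The objective $f$ is the function at the root. It is monotone submodular by Lemma 3.

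Let $O$ consist of the leaves reached from the root through red nodes only. This set is regular, so $c(O)\le3H=\tau B$. Blue children contribute nothing at $O$, and Lemma 3 gives

$$f(O)\ge(1-\eta/2)^H\ge1/2.$$

Next define functions that do not depend on the coloring. Let $g_v=f_v$ at the leaves. At an internal node, let $g_u=s-s^2/4$, where $s=\frac1k\sum_{v\text{ child of }u}g_v$. All these values lie in $[0,1]$, and the root function $g$ is monotone submodular by the argument of Lemma 3. Since $s-s^2/4\le\varphi(s)$, Lemma 2 with $j_0=0$, $j_1=H$ and $\lambda=1$ shows that

$$c(X)\le B\quad\Longrightarrow\quad g(X)\le\frac{8(B+1)}{H^2}\le\frac{32}{\tau H}. \tag{3}$$

Fix a set $X$. At an internal node, compare the averages of $g_v(X)$ over the red children and over the blue children. Their difference is an average of $k$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $\eta$ with probability at most $2e^{-\eta^2k/2}\le2e^{-8L}$. If this happens at no node, induction from the leaves gives $f_u(X)=g_u(X)$ for all $u$. Hence

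$$\Pr[f(X)\ne g(X)]\le2ne^{-8L}.$$

Fix the random bits of the algorithm and run it on $g$. Its queries and its output form at most $T+1$ sets, all independent of the coloring. The functions $f$ and $g$ agree on all of them, except with probability at most $2n(T+1)e^{-8L}\le1/T\le1/H$. When they agree, the run on $f$ is identical and Eq. (3) bounds its value.

Since $f\le1$, the expected output value is at most $33/(\tau H)$. This bound holds for some fixed coloring, and so $\rho/2\le33/(\tau H)$. □

Theorems 1 and 2 together determine what additional evaluations can buy, from the quasi-polynomial range onward.

**Corollary 1.** *For $\log^3n\le\log T\le n$, the best approximation ratio achievable with $T$ evaluations of a monotone submodular objective is $\Theta(\log\log T/\log n)$, both for planar instances and for arbitrary routing costs. A guarantee with constant $\rho$ and $\tau$ requires $2^{n^{\Omega(1)}}$ evaluations, even in the plane.*

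### Explicit Objectives

We reduce from Label Cover. An instance is a bipartite graph with sides $A$ and $A'$, label sets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. Labelings $\sigma:A\to\Sigma$ and $\sigma':A'\to\Sigma'$ satisfy $e=(a,a')$ if $\pi_e(\sigma(a))=\sigma'(a')$.

**Lemma 4** (Arora et al. 1998; Raz 1998; Feige 1998)**.** *Given a 3CNF formula of size $m$ and $\delta\in(0,1/2]$, one can construct in time $m^{O(\log(1/\delta))}$ a Label Cover instance that is regular on each side and has label sets of size $(1/\delta)^{O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\delta$ fraction of them.*

Fix an integer $H\ge6$ and let $\delta=H^{-4}$. Take $64|\Sigma|$ disjoint copies of the instance, and let $k=|A|$ afterwards. Then $k$ is a multiple of 8, and $k|\Sigma|\le k^2/64$.

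Build a tree of height $H$ whose children come in *blocks*. A block consists of $k$ consecutive children, one for each vertex of $A$. The root has one block. Every other internal node $v$ has a block $Q(v,\ell)$ for each $\ell\in\Sigma$. Place the tree in the plane as before.

Each block $Q$ independently draws a random seed, and defines a set $G_Q$ of leaves as follows.

- If $Q$ consists of leaves, the seed is a uniformly random leaf of $Q$, and $G_Q$ contains only that leaf.
- Otherwise, the seed consists of a uniform vertex $a'\in A'$, two independent uniform edges $e_1,e_2$ at $a'$, and an independent uniform map $\omega:\Sigma'\to\{1,2\}$. Let $v_i\in Q$ correspond to the endpoint of $e_i$ in $A$. Then

$$G_Q=\bigcup_{i\in\{1,2\}}\ \ \bigcup_{\ell:\ \omega(\pi_{e_i}(\ell))=i}G_{Q(v_i,\ell)}.$$

Let $G$ be the random set defined by the block of the root.

**Lemma 5.** *(a) If the formula is satisfiable, some regular set $O$ meets $G$ for every choice of seeds.*

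*(b) If it is unsatisfiable, then for every set $X$ of leaves and every $\mu\ge100(c(X)+1)/H^2$,*

$$\Pr[G\cap X\ne\emptyset]\le\mu .$$

*If in addition $64\mu^2\delta\le1$, then $\Pr[G\cap X=\emptyset]\ge2^{-8\mu}/4$.*

*Proof.* (a) Let $\sigma,\sigma'$ satisfy all edges. Select the block of the root. For every internal node $v$ in a selected block, select $Q(v,\sigma(a))$, where $a$ is the vertex corresponding to $v$. The leaves of the selected blocks form a regular set $O$.

We show from the bottom up that $G_Q$ meets $O$ for every selected block $Q$. This is clear for a block of leaves. Otherwise, let $i=\omega(\sigma'(a'))$. Since $e_i$ is satisfied, $G_Q$ contains the set defined by the selected block of $v_i$.

(b) Call a block $Q$ *alive* if $G_Q$ meets $X$, and let $z_Q$ be the probability of this event. For an internal node $v$ other than the root, define the random list

$$\Lambda_v=\{\ell\in\Sigma\mid Q(v,\ell)\text{ is alive}\}.$$

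Different blocks of $v$ depend on disjoint sets of seeds. We can therefore define

$$y_v=2\bigl(1-\mathbb E[2^{-|\Lambda_v|}]\bigr)=2\Bigl(1-\prod_{\ell\in\Sigma}\bigl(1-z_{Q(v,\ell)}/2\bigr)\Bigr). \tag{4}$$

For a leaf, let $y_v$ indicate whether $v\in X$. For the root, let $y_v=0$; this value is not used. Finally, let $s_Q=\frac1k\sum_{v\in Q}y_v\in[0,2]$.

*The loss in a block.* Let $Q$ be a block of internal nodes. The lists of its nodes are independent of its seed. By regularity, each $v_i$ is uniform in $Q$. Write $t_i=|\Lambda_{v_i}|$ and $P_i=\pi_{e_i}(\Lambda_{v_i})$, and let $\mathcal E$ be the event $P_1\cap P_2\neq\emptyset$. We first show that

$$\mathbb E\bigl[\mathbf 1_{\mathcal E}/(t_1t_2)\bigr]\le\delta, \tag{5}$$

where the fraction is zero outside $\mathcal E$.

Fix the lists. Give each vertex of $A$ a uniform label from its list. Independently, for each $a'\in A'$, choose a uniform edge at $a'$ and a fresh uniform label from the list of its other endpoint, and give $a'$ the projection of that label. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least the left side of Eq. (5), conditioned on the lists. It is at most $\delta$ by Lemma 4, which proves Eq. (5).

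The block is not alive exactly when $\omega$ equals 2 on $P_1$ and 1 on $P_2$. Outside $\mathcal E$, this has conditional probability $2^{-|P_1|-|P_2|}\ge2^{-t_1-t_2}$. Using $2^{-t}\le1/t$ and Eq. (5), we get

$$1-z_Q\ \ge\ \mathbb E[2^{-t_1-t_2}]-\delta\ \ge\ \bigl(\mathbb E[2^{-t_1}]\bigr)^2-\delta\ =\ (1-s_Q/2)^2-\delta .$$

The second inequality is Jensen's, since $t_1$ and $t_2$ are independent and identically distributed given $a'$ and the lists. A union bound over $i\in\{1,2\}$ also gives

$$z_Q\le2\,\mathbb E[1-2^{-t_1}]=s_Q. \tag{6}$$

Together, these bounds give $z_Q\le s_Q-s_Q^2/4+\min\{\delta,s_Q^2/4\}$. The minimum is at most $\sqrt\delta\,s_Q/2\le\sqrt\delta\,(s_Q-s_Q^2/4)$. Put $\lambda=1+\sqrt\delta$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we conclude that

$$z_Q\le\lambda\,(s_Q-s_Q^2/4)\le2\lambda\,(1-e^{-s_Q/2}). \tag{7}$$

*The loss at a node.* Eq. (7) gives almost no loss when $s_Q$ is small, and a solution may spread itself over many labels at little extra cost. The product in Eq. (4) penalizes such spreading.

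Let $v$ have depth between 1 and $H-2$, and let

$$S=\sum_\ell s_{Q(v,\ell)}=\frac1k\sum_{u\text{ child of }v}y_u .$$

The function $\theta\mapsto1-\prod_\ell(1-\theta z_{Q(v,\ell)}/2)$ is concave on $[0,1]$ and vanishes at 0. So its value at 1 is at most $\lambda$ times its value at $1/\lambda$. By Eq. (7),

$$y_v\le2\lambda\Bigl(1-\prod_\ell\Bigl(1-\frac{z_{Q(v,\ell)}}{2\lambda}\Bigr)\Bigr)\le2\lambda\,(1-e^{-S/2})\le\lambda\varphi(S).$$

The last step uses $1-e^{-x}\le x/(1+x/2)$ for $x\ge0$. This is Eq. (2), however many labels the solution uses. Apply Lemma 2 with $j_0=2$ and $j_1=H-1$. Since $\lambda^H\le e$ and $H-3\ge H/2$,

$$Y_2\le32e\,(c(X)+1)/H^2\le\mu .$$

*The root.* Now let $Q$ be the block of the root. Applying Eq. (6) to the blocks one level below,

$$\mathbb E[t_i]=\frac1k\sum_{v\in Q}\sum_\ell z_{Q(v,\ell)}\le\frac1k\sum_{v\in Q}\sum_\ell s_{Q(v,\ell)}=Y_2\le\mu .$$

Since $2(1-2^{-t})\le t$ for integers $t\ge0$, Eq. (6) gives $z_Q\le\mu$. This is the first claim.

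For the second claim, Markov's inequality gives $t_1,t_2\le4\mu$ with probability at least $1/2$. By Eq. (5), this occurs together with $\mathcal E$ with probability at most $16\mu^2\delta\le1/4$. So with probability at least $1/4$, both lists have size at most $4\mu$ and $\mathcal E$ fails. In that case, $Q$ is not alive with conditional probability at least $2^{-8\mu}$. □

**Theorem 3.** *Fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no randomized quasi-polynomial time algorithm has a $(\rho,\tau)$-guarantee with $\rho\tau\ge1/\log^{1-\epsilon}n$ on planar instances of maximum coverage. The same holds for influence maximization and for sensor placement.*

*Proof.* Choose an integer $t\ge2$ with $2/t<\epsilon$, and let $H=\lceil\log^tm\rceil$. The number $N$ of leaves satisfies $N\ge8^H$ and $\log N=O(H\log H\log m)$. Thus $N$ is quasi-polynomial in $m$, and for large $m$,

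$$\log N\le H^{1+2/t}\le H^2,\qquad H\ge(\log N)^{1-2/t}. \tag{8}$$

Draw $K=8N^2$ independent copies of $G$, and call them groups. Let each leaf cover the groups that contain it, so that $f(X)$ counts the groups meeting $X$. Set $B=3H/\tau$.

If the formula is satisfiable, Lemmas 5(a) and 1(b) give a set of cost at most $\tau B$ and value $K$.

Suppose it is unsatisfiable. By Lemma 5(b), a fixed feasible set meets $G$ with probability at most $400/(\tau H)$. By Hoeffding's inequality, the fraction of groups that it meets exceeds this bound by more than $1/H$ with probability at most $e^{-2K/H^2}\le e^{-2N}$. Take a union bound over the $2^N$ sets. With probability at least $1-e^{-N}$, every feasible set has value at most $401K/(\tau H)$.

By Eq. (8), $\rho\tau H\to\infty$. Hence $401K/(\tau H)<\rho K/2$ for large $m$. In the satisfiable case, a run of the algorithm has value above $\rho K/2$ with probability at least $\rho/2$, because $f\le K$. So $O(1/\rho)$ runs decide satisfiability with bounded error in quasi-polynomial time.

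For sensor placement, give each group an independent fair bit, and let a leaf observe the bits of its groups. The joint entropy of the observations at $X$ is exactly $f(X)$.

For influence maximization, add a node for each group, and an edge of probability 1 from each leaf to each of its groups. Place every new node at distance more than $B$ from all other locations. A feasible set containing a new node is then a singleton of spread 1. A set $X$ of leaves has spread $f(X)+|X|$, where $|X|\le N\le K/H$. The number of locations is polynomial in $N$, so the argument changes only in its constants. □

**Theorem 4.** *Fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, no randomized quasi-polynomial time algorithm approximates group TSP or group Steiner tree in the Euclidean plane within a factor $\log^{2-\epsilon}n$.*

*Proof.* Use the $N$ leaves and the $K$ groups from the proof of Theorem 3. If the formula is satisfiable, a closed tour of length at most $3H$ meets all groups. In particular, an empty group certifies unsatisfiability, so we may reject whenever one is drawn.

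Suppose the formula is unsatisfiable, and let $\mu=(\log N)/8$. By Eq. (8), $64\mu^2\delta=H^{-4}\log^2N\le1$. Lemma 5(b) then shows that every set $X$ with

$$c(X)+1\le H^2(\log N)/800$$

misses $G$ with probability at least $1/(4N)$. Such a set meets all $K$ groups with probability at most $e^{-2N}$. By a union bound, with probability at least $1-e^{-N}$, every set meeting all groups has cost $\Omega(H^2\log N)$.

A tour through $X$ has length at least $c(X)$. A connected network containing $X$ has length at least $c(X)/2$, since it can be traversed by a walk of at most twice its length. For both problems, the optima in the two cases therefore differ by a factor

$$\Omega(H\log N)=\Omega(\log^{2-2/t}N).$$

This exceeds $\log^{2-\epsilon}N$ by an unbounded factor, so the assumed algorithm would decide satisfiability. □

After scaling by $k^H$, the leaves in both constructions are integer points in a square of side at most $n$. Replacing Euclidean by Manhattan distance changes lengths by a factor of at most $\sqrt2$. Hence Theorems 2–4 also hold for a robot moving on a square grid.

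## Conclusion

We have shown that planar geometry does not allow a constant approximation ratio for monotone submodular maximization under a routing constraint with polynomially many evaluations. The same holds if the benchmark keeps any constant fraction of the budget. For $\log^3n\le\log T\le n$, the best ratio achievable with $T$ evaluations is $\Theta(\log\log T/\log n)$. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$, nearly logarithmic hardness persists for three standard explicit objectives, and Euclidean group TSP is hard to approximate within $\log^{2-\epsilon}n$. We have not determined the exact order for polynomial $T$, where a factor of $\log\log n$ separates Theorem 2 from the best ratio we know to have been reported.
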